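# The Price of Exact Coverage in Nonparametric Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest confidence intervals (CIs) for a nonparametric parameter can shrink at the minimax rate, but they overcover under some distributions. CIs based on undersmoothing or bias correction have coverage that converges to the nominal level, but they shrink more slowly. We determine the best trade-off between these properties among all procedures. For any affine functional in any convex model with minimax rate $n^{-r/2}$, $r<1$, the shortest CI whose coverage is uniformly within $\epsilon$ of nominal has length of order $(\log(1/\epsilon)/n)^{r/2}$. The same order obtains in nonparametric regression and regression discontinuity. In these problems, we also show that every CI with vanishing coverage error fails in a recognizable way. On an observable event of non-vanishing probability it covers at most half the time, and off this event it covers with probability tending to one. For asymptotically normal $t$-statistics, the price of accuracy is a power of $1/\epsilon$, and undersmoothing attains the best exponent. The lower bounds all come from one inequality, obtained by continuing the coverage probability to complex perturbations of the model.

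## 1 Introduction

This paper asks how short a confidence interval (CI) for a nonparametric parameter $T(f)$ can be if its coverage must be close to the nominal level from both sides. Here $f$ is a regression function or a density in a parameter space $\mathcal F$. The parameter may be the value of $f$ at a point, a regression discontinuity (RD) parameter, or another functional that cannot be estimated at the rate $n^{-1/2}$. Two approaches to such problems are in wide use. The first makes the bias of a kernel estimator negligible, and ranks CIs by how fast their coverage approaches $1-\alpha$ (Hall, 1992; Calonico, Cattaneo and Titiunik, 2014; Calonico, Cattaneo and Farrell, 2018, 2022). The second keeps the bias and enlarges the critical value. It ranks CIs by length subject to honesty, that is, coverage of at least $1-\alpha$ over $\mathcal F$ (Donoho, 1994; Armstrong and Kolesár, 2018, 2020).

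Each approach gives up what the other optimizes. Under a bound on the second derivative, the 95% CI of Armstrong and Kolesár (2020) has length of the optimal order $n^{-2/5}$, but its coverage ranges from 95% to 97.1% even in the limit. The coverage-optimal CI of Calonico, Cattaneo and Farrell (2022) has coverage error of order $n^{-2/3}$, but length of order $n^{-1/3}$. Armstrong and Kolesár (2020, Section 4.2) remark that reducing the overcoverage calls for undersmoothing or bias correction. Both discussions concern CIs built around kernel estimators, and leave open whether some other procedure has both properties.

We show that none does, and we find the exact order of the loss. *Requiring coverage within $\epsilon$ of the nominal level has the same effect on length as dividing the sample size by $\log(1/\epsilon)$.* This holds for every affine functional in every convex model, subject only to a condition saying that the minimax rate is polynomially slower than $n^{-1/2}$. It also holds in regression with normal errors of known variance, so it is unrelated to the quality of a normal approximation. In particular, a CI for a regression function at a single point whose coverage error is a negative power of $n$ must be as wide, in order, as a simultaneous confidence band.

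The CI that attains this bound takes an interval with confidence $1-\epsilon$ and moves it away from the truth with probability $\alpha$. One might hope to exclude such a construction as artificial. Our second result shows that every CI with vanishing coverage error has the same defect. In regression and RD, any equal-tailed CI of this kind either contains an interval that covers with probability tending to one, or is disjoint from that interval. One can therefore tell from the data whether it has missed. Without equal tails, there is still an observable event on which coverage is at most one half.

We also find what can be achieved with $t$-statistics. Let the minimax rate be $n^{-r/2}$. If a $t$-statistic is uniformly within $\epsilon$ of normal, its standard error must exceed this rate by a factor of nearly $\epsilon^{-(1-r)}$, whatever the estimator and the standard error. Undersmoothing attains this exponent. Finally, over a Hölder class, the minimax rate is lost even if coverage is only required to converge pointwise in $f$. All of these results concern orders of magnitude. We do not obtain sharp constants, and the constants in our lower bounds are small.

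The minimax length of honest CIs in convex models is governed by a modulus of continuity (Donoho and Liu, 1991; Donoho, 1994; Juditsky and Nemirovski, 2009), and our upper bounds are simple consequences of that theory. The new results are the lower bounds. Those of Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018) use only a lower limit on coverage, so they cannot detect a cost of exactness. The closest antecedents are the qualitative results of Pfanzagl (2000) on the failure of local uniformity for estimators and confidence limits, and the bias-variance inequalities of Liu and Brown (1993), Low (1995) and Derumigny and Schmidt-Hieber (2023). The latter constrain the moments of an estimator, which need not determine the coverage of a CI. Andrews (2012) and Hirano and Porter (2012) show that exact similarity or unbiasedness is very restrictive for non-differentiable parameters. For means and linear regression coefficients, Derumigny, Girard and Guyonvarch (2025) construct CIs that are both honest and asymptotically exact.

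Our proofs use Hadamard's three circles theorem. Extrapolation arguments of this type appear in work on population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Events on which a CI is known to undercover are the relevant subsets of Buehler (1959); see also Müller and Norets (2016).

Section 2 states the general results. Section 3 applies them to regression, RD and a quadratic functional. Section 4 considers undersmoothing, bias correction and pointwise asymptotics. Proofs are in Appendices A and B.

## 2 General results

The data have distribution $P_f$, where $f\in\mathcal F$ may include nuisance components. A CI is a set $C=[\underline c,\overline c]\cap\mathbb R$, where $-\infty\le\underline c\le\overline c\le\infty$ depend on the data and possibly on auxiliary randomization. Its length is $|C|$. Fix $\alpha\in(0,1/2)$. The *coverage error* of $C$ is
$$
\sup_{f\in\mathcal F}\big|P_f(T(f)\in C)-(1-\alpha)\big|.
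$$
Let $R_n(\epsilon)$ be the infimum of $\sup_{f\in\mathcal F}E_f|C|$ over CIs with coverage error at most $\epsilon$. Throughout, $L=\log(1/\epsilon)$.

There is a simple way to obtain a small coverage error. Suppose that $w>0$ and $P_f(|\hat T-T(f)|>w)\le\epsilon$ for all $f$. Let $V\in\{0,1\}$ satisfy $P_f(V=1)=\alpha$, and report
$$
(\hat T+3wV)\pm w. \tag{1}
$$
Whenever $|\hat T-T(f)|\le w$, this CI covers if and only if $V=0$. Its coverage error is thus at most $\epsilon$. Our first theorem shows that no CI improves on this construction by more than a constant factor.

Suppose that we observe $n$ independent draws from a density $f$ with respect to a $\sigma$-finite measure. Let $\mathcal F$ be convex, and let $T$ be affine, bounded and non-constant. Define the Hellinger distance by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and the modulus of continuity by
$$
\omega(d)=\sup\{T(f)-T(g)\colon f,g\in\mathcal F,\ H(f,g)\le d\}.
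$$
We assume that, for some $r\in(0,1)$ and $\kappa>0$,
$$
\omega(\lambda d)\ge\kappa\lambda^{r}\omega(d)\qquad\text{for all } d>0,\ 0<\lambda\le1. \tag{2}
$$
The minimax rate, and the length of the best honest CI, are of order $\omega(n^{-1/2})$. Condition (2) therefore holds if the minimax rate is $n^{-r/2}$. With a slightly larger $r$, it also allows logarithmic factors and logarithmic rates. Examples include a density at a point under smoothness or shape restrictions, and deconvolution.

**Theorem 2.1.** *Suppose that (2) holds. There is a constant $c>0$, depending only on $r$, such that for all $n\ge1$ and $0<\epsilon\le1/8$,*
$$
c\,\kappa\;\omega\Big(\sqrt{\tfrac{\log(1/\epsilon)}{n}}\Big)\;\le\;R_n(\epsilon)\;\le\;12\,\omega\Big(\sqrt{\tfrac{\log(1/\epsilon)}{n}}\Big).
$$

When the minimax rate is $n^{-r/2}$ and $L\le n$, this gives $R_n(\epsilon)\asymp(L/n)^{r/2}$. No method of calibration, including the bootstrap and subsampling, can then combine the minimax rate with vanishing coverage error. Letting $\epsilon\to0$ shows that the worst-case length of a CI with exactly nominal coverage does not shrink with $n$ at all.

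*Remark 2.1.* The restriction $r<1$ cannot be dropped. For a binomial proportion, $\omega(d)\asymp d$, and inverting randomized equal-tailed tests gives a CI with zero coverage error and length $O(n^{-1/2})$.

*Remark 2.2.* The variable $V$ in (1) need not be independent of $\hat T$. If the observations have a continuously distributed component, $V$ can be computed from their ranks, which adds at most $1/n!$ to the coverage error. Forbidding randomization therefore changes little.

Theorem 2.1 concerns worst-case length. We now give a bound that holds at a given $f_0$ and requires neither convexity nor linearity. As in Armstrong and Kolesár (2020), we describe the problem by a bias and a standard deviation that are powers of a bandwidth. Let
$$
b(h)=Bh^{\gamma_b},\qquad s(h)=Sh^{\gamma_s},\qquad r=\frac{\gamma_b}{\gamma_b-\gamma_s},\qquad\Delta=B^{1-r}S^r,
$$
where $\gamma_b>0>\gamma_s$, and $B,S>0$ may depend on $n$. Then $b(h)^{1-r}s(h)^r=\Delta$ for every $h$. In our applications, $\Delta$ is the minimax rate.

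**Assumption 2.1.** *There is $\bar h>0$ such that, for all $J\ge1$ and $h_0,\dots,h_J\in(0,\bar h]$, there are complex-valued statistics $\Lambda_a$, entire in $a\in\mathbb C^{J+1}$, with the following properties.*

*(i) If $a_j\ge0$ and $\sum_ja_j/b(h_j)\le1$, then $\Lambda_a\,dP_{f_0}$ is a mixture of distributions $P_f$ with $f\in\mathcal F$ and $T(f)=T(f_0)+\sum_ja_j$.*

*(ii) For all $a\in\mathbb C^{J+1}$, $\;E_{f_0}|\Lambda_a|^2\le\exp\{(\sum_j|a_j|/s(h_j))^2\}$.*

Part (i) says that a perturbation at scale $h$ can move the parameter by up to $b(h)$. Part (ii) says that such a perturbation is hard to detect unless it moves the parameter by more than $s(h)$. It is the usual $\chi^2$ calculation in a minimax lower bound, carried out for complex amplitudes.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and that $C$ has coverage error at most $\epsilon\in(0,1]$.*

*(i) Let $0<\eta<1-r$ and $K=4^{1/r-1}64^{(1-r)/\eta}$. For $0<t\le b(\bar h)/(2\Delta)$,*
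$$
\big|P_{f_0}(T(f_0)+t\Delta\in C)-(1-\alpha)\big|\le\epsilon^{\,1-r-\eta}\exp(Kt^{2/r}). \tag{3}
$$
*This part holds for every $\alpha\in[0,1]$.*

*(ii) If $\epsilon\le1/8$, then $E_{f_0}|C|\ge c\min\{\Delta L^{r/2},b(\bar h)\}$, where $c>0$ depends only on $r$.*

Thus a CI that always covers the true value with nearly the same probability also covers false values with nearly that probability, out to a distance of order $\Delta L^{r/2}$. Section 4.1 shows that the exponents $1-r$ and $2/r$ cannot be improved.

The idea of the proof is to spread a shift $\delta$ in the parameter over a geometric sequence of bandwidths, giving the $j$th the share $(1-q)q^j$. For small $q\ge0$, the perturbed distribution is in the model, so it covers $T(f_0)+\delta$ with probability within $\epsilon$ of $1-\alpha$. At $q=1$, the whole shift sits at a bandwidth too small to be seen, and the data look as if they came from $f_0$. The probability of covering $T(f_0)+\delta$ is analytic in $q$, so information about small $q$ carries over to $q=1$.

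For asymptotic statements we use a uniform version of the assumption.

**Assumption 2.2.** *For every $n$ and every $f_0$ in a set $\mathcal F_0\subseteq\mathcal F$, Assumption 2.1 holds for both $T$ and $-T$. The exponents are fixed, $B$, $S$ and $\bar h$ do not depend on $f_0$, and $b(\bar h)/\Delta\to\infty$.*

**Theorem 2.3.** *Suppose that Assumption 2.2 holds, that $\hat T-T(f)=O_P(\Delta)$ uniformly over $\mathcal F_0$, and that the coverage error of $C_n$ tends to zero. There is a nonrandom sequence $w_n$ with $w_n/\Delta\to\infty$ such that, with $W_n=[\hat T-w_n,\hat T+w_n]$ and $A_n=\{W_n\subseteq C_n\}$, the following hold uniformly over $f\in\mathcal F_0$.*

*(i) $\alpha-o(1)\le P_f(A_n^c)\le2\alpha+o(1)$, and*
$$
P_f(T(f)\in C_n\mid A_n)\to1,\qquad P_f(T(f)\in C_n\mid A_n^c)\le\tfrac12+o(1).
$$

*(ii) Suppose also that $P_f(\underline c_n>T(f))$ and $P_f(\overline c_n<T(f))$ each converge to a constant, uniformly over $\mathcal F$. Then, with probability tending to one, $C_n$ either contains $W_n$ or is disjoint from it. In particular, $P_f(T(f)\in C_n\mid A_n^c)\to0$.*

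The event $A_n$ is observed. A 95% CI with vanishing coverage error therefore reaches its level by averaging two kinds of samples that the researcher can tell apart. In at least 90% of samples it is nearly certain to cover, and in the rest it is at least as likely to miss as to cover. Part (ii) includes one-sided and equal-tailed CIs, and says that they all behave like (1).

## 3 Applications

### 3.1 Setup

**Inference at a point and RD.** We observe $y_i=f(x_i)+\xi_i$, $i=1,\dots,n$, with $x_i\in\mathcal X$. Fix integers $0\le\nu<p$, and let $\mathcal F_p(M)$ be the Hölder class of functions whose $(p-1)$th derivative is Lipschitz with constant $M>0$. For inference at a point, $\mathcal X$ is $[-1,1]$ or $[0,1]$, and $T(f)=f^{(\nu)}(0)$. For sharp RD and kink designs, $\mathcal X=[-1,1]$, smoothness is imposed separately on each side of zero, and $T(f)=f^{(\nu)}(0+)-f^{(\nu)}(0-)$. We consider two sampling schemes.

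(A) The errors are independent $N(0,\sigma^2)$ with $\sigma$ known, and the design is fixed. For all $h>0$, at most $\bar dnh$ design points satisfy $|x_i|\le h$. Every interval $I\subseteq\mathcal X$ contains at least $\underline dn|I|-1$ of them, where $\underline d>0$. The parameter space is $\mathcal F_p(M)$.

(B) The pairs $(x_i,y_i)$ are i.i.d. The parameter space consists of all distributions for which the regression function is in $\mathcal F_p(M)$, $\operatorname{var}(y\mid x)\le\sigma^2$, and $x$ has a density on $\mathcal X$ between $\underline d>0$ and $\bar d$.

Under (A), let $\mathcal F_0=\mathcal F_p(M/2)$. Under (B), fix $\bar\tau$. Let $\mathcal F_0$ consist of the distributions in the model with regression function in $\mathcal F_p(M/2)$ and $\operatorname{var}(y\mid x)\le\sigma^2/2$ for which some function $\tau(x,y)$ satisfies
$$
|\tau|\le\bar\tau,\qquad E[\tau\mid x]=0,\qquad E[y\tau\mid x]=1.
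$$
This last requirement only excludes degenerate errors. If $\xi$ is independent of $x$, one can take $\tau=(1\{\xi>0\}-P(\xi>0))/E\max\{\xi,0\}$.

**A quadratic functional.** We observe $y_i=f_i+n^{-1/2}\xi_i$, $i\ge1$, with independent standard normal errors. The parameter space is $\{f\colon\sum_ii^{2\beta}f_i^2\le M^2\}$ with $0<\beta<1/4$, and $T(f)=\sum_if_i^2$. This is the standard example of a smooth functional that cannot be estimated at the rate $n^{-1/2}$ (Donoho and Nussbaum, 1990).

### 3.2 Theoretical results

**Theorem 3.1.** *Under (A) or (B), Assumption 2.2 holds with $r=2(p-\nu)/(2p+1)$ and $\Delta\asymp n^{-r/2}$. There are constants $c_0,c,c'>0$, not depending on $n$ or $\epsilon$, such that for $e^{-c_0n}\le\epsilon\le1/8$:*

*(i) every CI with coverage error at most $\epsilon$ satisfies $\inf_{f\in\mathcal F_0}E_f|C|\ge c\,(L/n)^{r/2}$;*

*(ii) some CI with coverage error at most $\epsilon$ has length at most $c'(L/n)^{r/2}$.*

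The lower bound holds at every member of $\mathcal F_0$, including constant regression functions. Take $\nu=0$ and $\epsilon=n^{-k}$ for any fixed $k>0$. The optimal length is then of order $(\log n/n)^{p/(2p+1)}$, which is the minimax rate in the supremum norm (Stone, 1982).

**Theorem 3.2.** *For the quadratic functional, uniformly over $\epsilon\le1/8$ with $L\le n^{1-4\beta}$,*
$$
R_n(\epsilon)\asymp(L/n^2)^{2\beta/(4\beta+1)}.
$$

Here $T$ is not affine, so Theorem 2.1 does not apply. The price of exactness is again the factor $L^{r/2}$, with $r=4\beta/(4\beta+1)$.

## 4 Comparison with other approaches

### 4.1 Undersmoothing and bias correction

Consider a normally distributed estimator with worst-case bias of order $b(h)$, standard deviation of order $s(h)$, and no bias at $f_0$. Local polynomial estimators under (A), with $f_0=0$, are the leading example. Let $\lambda=b(h)/s(h)\to0$, so that $s(h)=\Delta\lambda^{r-1}$. The conventional two-sided CI has coverage error $\epsilon\asymp\lambda^2$, and hence length of order $\Delta\epsilon^{-(1-r)/2}$. This is far above the optimal order $\Delta L^{r/2}$.

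On the other hand, this CI excludes $T(f_0)+\Delta$ with a probability that exceeds $\alpha$ by an amount of order $(\Delta/s(h))^2\asymp\epsilon^{1-r}$. The exponent $1-r$ in (3) is therefore the best possible. The exponent $2/r$ cannot be lowered either, since that would contradict Theorem 3.1(ii).

The polynomial loss in length applies to every asymptotically normal $t$-statistic.

**Theorem 4.1.** *Suppose that Assumption 2.2 holds. Let $\hat T$ and $\hat s>0$ be any statistics such that, for some positive $\epsilon_n\to0$,*
$$
\sup_{f\in\mathcal F}\sup_{z}\big|P_f\big((\hat T-T(f))/\hat s\le z\big)-\Phi(z)\big|\le\epsilon_n.
$$
*Then, for every $\eta>0$, $P_f(\hat s\ge\Delta\,\epsilon_n^{-(1-r)+\eta})\to1$ uniformly over $f\in\mathcal F_0$.*

The undersmoothed estimator above has $\epsilon_n\asymp\lambda$ in this one-sided metric, and standard deviation of order $\Delta\epsilon_n^{-(1-r)}$. Thus, for a given parameter space, no bias correction, data-driven bandwidth or nonlinear estimator achieves a better exponent than undersmoothing a rate-optimal kernel estimator.

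The honest CIs of Armstrong and Kolesár (2020) do not have the structure in Theorem 2.3, and neither does any CI whose length is bounded by $k\Delta$ for a fixed $k$. To see this under (A), let $f_0=0$. The construction in Appendix B.1 gives $f_1\in\mathcal F_0$ with $T(f_1)=2k\Delta$ such that $P_{f_0}$ and $P_{f_1}$ are mutually contiguous. Suppose that the probability that $A_n$ occurs and the CI misses tends to zero under both. The CI cannot contain both $0$ and $2k\Delta$, so contiguity forces $P_{f_0}(A_n)\to0$.

### 4.2 Pointwise asymptotics

Many CIs are justified by showing that their coverage converges to $1-\alpha$ for each fixed $f$. In estimation, such pointwise statements allow one to beat the minimax bound at every $f$ in some classes (Brown, Low and Zhao, 1997). Over a Hölder class, they do not remove the conflict between exact coverage and the minimax rate. Give $\mathcal F_p(M)$ the complete metric induced by $\max_{k<p}\|f^{(k)}\|_\infty$.

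**Theorem 4.2.** *Under (A), suppose that $P_f(T(f)\in C_n)\to1-\alpha$ for every $f\in\mathcal F_p(M)$. Then, for every $f$ outside a meager subset of $\mathcal F_p(M)$, and every $k>0$,*
$$
\limsup_{n\to\infty}P_f\big(|C_n|\ge kn^{-r/2}\big)\ge1-2\alpha.
$$

The hypothesis includes functions whose $p$th derivative is discontinuous. If it is imposed only when $f^{(p)}$ is continuous, bias correction can give pointwise exact coverage at the rate $n^{-r/2}$. By Theorem 3.1, that convergence cannot be uniform over $\mathcal F_p(M)$.

## Appendix A Proofs of theorems in Section 2

### A.1 An extrapolation lemma

**Lemma A.1.** *Let $0<u<1$, $0<v<1/8$, $D\ge0$, $0<\epsilon\le1$ and $J\ge1$. Let $\psi$ be a random variable with $|\psi|\le1$. Let $\Lambda_a$ be random variables, entire in $a=(a_0,\dots,a_J)\in\mathbb C^{J+1}$, such that*
$$
E|\Lambda_a|^2\le\exp\Big\{\Big(D\sum_jv^j|a_j|\Big)^2\Big\}\quad\text{for all }a, \tag{4}
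$$
$$
E\Lambda_a=1\ \text{ and }\ |E\psi\Lambda_a|\le\epsilon\quad\text{whenever }0\le a_j\le u^j\text{ and }\sum_ja_j=1. \tag{5}
$$
*Put $\theta=\log(8v)/\log(2uv)\in(0,1)$. Then:*

*(a) $|E\psi|\le\epsilon^\theta\exp(D^2/v^2)+(\exp(D^2v^{2J})-1)^{1/2}$.*

*(b) There is $c_1>0$, depending only on $u$ and $v$, such that $|E\psi|\le1/4$ whenever $\epsilon\le1/8$, $D^2\le c_1L$ and $v^{2J}L\le1$.*

*Proof.* For $q\in\mathbb C$, let $a_j(q)=(1-q)q^j$ for $j<J$, and $a_J(q)=q^J$. These numbers sum to one. Define $G(q)=E\psi\Lambda_{a(q)}$. By (4), $\Lambda_{a(q)}$ is bounded in $L^2$ on compact sets of $q$. So $G$ is continuous, and it is entire by the theorems of Fubini and Morera. The same is true of $E\Lambda_{a(q)}$. By (5), the latter equals one on $[0,u]$, and hence everywhere. The Cauchy–Schwarz inequality now gives
$$
|E\psi-G(q)|^2\le E|\Lambda_{a(q)}-1|^2=E|\Lambda_{a(q)}|^2-1. \tag{6}
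$$

We have two bounds on $G$. First, $|G|\le\epsilon$ on $[0,u]$, by (5). Second, let $Q=1/(2v)>4$. If $|q|\le Q$, then $|a_j(q)|\le(1+Q)Q^j$, so
$$
\sum_jv^j|a_j(q)|\le2(1+Q)\le\frac{5}{4v}.
$$
By (4) and Cauchy–Schwarz, $|G(q)|\le\exp(D^2/v^2)$ for such $q$.

The map $q(z)=u(2+z+z^{-1})/4$ is holomorphic for $z\neq0$. It sends the circle $|z|=1$ into $[0,u]$, and the circle $|z|=Q/u$ into $\{|q|\le Q\}$. Since $q(1)<1<q(4/u)$, there is $z_1\in(1,4/u)$ with $q(z_1)=1$. Hadamard's three circles theorem, applied to $G(q(z))$, gives
$$
|G(1)|\le\epsilon^{1-\mu}\exp(\mu D^2/v^2),\qquad\mu=\frac{\log z_1}{\log(Q/u)}\le\frac{\log(4/u)}{\log(Q/u)}=1-\theta.
$$
Hence $|G(1)|\le\epsilon^\theta\exp(D^2/v^2)$. Since $a(1)=(0,\dots,0,1)$, part (a) follows from (4) and (6) at $q=1$.

For (b), let $L_0=(2/\theta)\log8$ and $c_1=\min\{\theta v^2/2,\,1/(100L_0)\}$. Note that $(e^{1/100}-1)^{1/2}<1/8$. If $L>L_0$, the first term in (a) is at most $e^{-\theta L/2}\le1/8$. The second is at most $1/8$ because $D^2v^{2J}\le c_1\le1/100$. If $L\le L_0$, then $D^2\le1/100$, and (6) at $q=0$ gives $|E\psi|\le\epsilon+(e^{D^2}-1)^{1/2}\le1/4$. ∎

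We apply the lemma under $P_{f_0}$, with
$$
\psi=1\{T(f_0)+\delta\in C\}-(1-\alpha).
$$
If $C$ has coverage error at most $\epsilon$, the two conclusions in (5) hold whenever $\Lambda_a\,dP_{f_0}$ is a mixture of distributions in the model with parameter value $T(f_0)+\delta$. To pass to length, we use the identity $E|C|=\int P(x\in C)\,dx$ (Pratt, 1961).

### A.2 Proof of Theorem 2.1

Put $d=\sqrt{L/n}$. By (2) and the assumptions on $T$, the modulus is positive and finite on $(0,\infty)$.

*Lower bound.* Define $\rho>1$ by $\rho^{1-r}=16\sqrt2$. Let $u=\rho^{-r}/2$ and $v=1/16$, and choose $J\ge1$ with $v^{2J}L\le1$. For $j=0,\dots,J$, choose $f_j^+,f_j^-\in\mathcal F$ with $H(f_j^+,f_j^-)\le d\rho^{-j}$ and
$$
b_j:=T(f_j^+)-T(f_j^-)\ge\tfrac12\omega(d\rho^{-j})\ge\tfrac12\kappa\rho^{-jr}\omega(d).
$$
Take weights $\pi_j\ge2^{-j-1}$ that sum to one. For real $\delta$ and $a\in\mathbb C^{J+1}$, let
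$$
f_0=\sum_j\pi_j\frac{f_j^++f_j^-}{2},\qquad g_a=\delta\sum_ja_j\frac{f_j^+-f_j^-}{b_j},\qquad\Lambda_a=\prod_{i=1}^n\Big(1+\frac{g_a(X_i)}{f_0(X_i)}\Big),
$$
where $X_1,\dots,X_n$ are the observations. Then $f_0\in\mathcal F$, and $g_a$ vanishes wherever $f_0$ does.

Suppose that $|\delta|\le\kappa\omega(d)/8$ and $0\le a_j\le u^j$. Then $|\delta|a_j/b_j\le2^{-j-2}\le\pi_j/2$, so $f_0+g_a$ is a convex combination of the $f_j^\pm$. It therefore lies in $\mathcal F$, and $T(f_0+g_a)=T(f_0)+\delta\sum_ja_j$. This verifies (5).

Next, since $(x-y)^2\le2(x+y)(\sqrt x-\sqrt y)^2$ for $x,y\ge0$,
$$
\int\frac{(f_j^+-f_j^-)^2}{f_0}\le\frac{4}{\pi_j}H^2(f_j^+,f_j^-)\le2^{j+3}d^2\rho^{-2j}.
$$
By the triangle inequality, and because $\sqrt2\rho^{r-1}=v$,
$$
\Big(n\int\frac{|g_a|^2}{f_0}\Big)^{1/2}\le D\sum_jv^j|a_j|,\qquad D=\frac{\sqrt{32L}\,|\delta|}{\kappa\,\omega(d)}.
$$
As $\int g_a=0$, we have $E_{f_0}|\Lambda_a|^2=(1+\int|g_a|^2/f_0)^n$. This verifies (4).

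Let $\ell=\kappa\omega(d)\min\{1/8,\sqrt{c_1/32}\}$. Lemma A.1(b) gives $P_{f_0}(T(f_0)+\delta\in C)\ge1-\alpha-1/4\ge1/4$ for all $|\delta|\le\ell$. The density $f_0$ does not depend on $\delta$, so $E_{f_0}|C|\ge\ell/2$. The constant $c_1$ depends only on $r$.

*Upper bound.* We use the following result of Le Cam (1986, Section 16.4) and Birgé (1984). If two convex sets of densities satisfy $H^2(f,g)\ge x$ for every $f$ in the first and $g$ in the second, then some test between them, based on $n$ observations, has both error probabilities uniformly at most $e^{-nx/2}$. The way we combine the tests is also due to these authors.

Fix $\chi>\omega(d)$. Suppose that $T(f)-T(g)\ge m\chi$ for an integer $m\ge1$, and let $g'=g+(f-g)/m$. Then $g'\in\mathcal F$ and $T(g')-T(g)\ge\chi$, so $H(g',g)>d$. By convexity of $H^2$, it follows that $H^2(f,g)\ge md^2$.

Partition $\mathcal F$ into the convex sets $\{f\colon4k\chi\le T(f)<4(k+1)\chi\}$, of which finitely many are nonempty. For each nonempty pair with $|k-k'|=m+1\ge2$, run a test with error probabilities at most $e^{-2mnd^2}=\epsilon^{2m}$. Let $\hat k$ be an index that wins all of its tests, or any index if there is none.

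The true index wins all of its tests with probability at least $1-2\sum_{m\ge1}\epsilon^{2m}\ge1-\epsilon$. In that case it differs from $\hat k$ by at most one, so $\hat T=(4\hat k+2)\chi$ is within $6\chi$ of $T(f)$. Now use (1) with $w=6\chi$, and let $\chi\downarrow\omega(d)$. ∎

### A.3 Proof of Theorem 2.2

Let $\delta=t\Delta$, and choose $h\le\bar h$ with $b(h)=2\delta$. Since $b(h)^{1-r}s(h)^r=\Delta$, we have $b(h)/s(h)=(2t)^{1/r}$. Define $\rho$ by $\rho^{\gamma_b-\gamma_s}=8^{1/\eta}$, and let $h_j=h\rho^{-j}$. We apply Lemma A.1 to the family $a\mapsto\Lambda_{\delta a}$, with
$$
u=\tfrac12\rho^{-\gamma_b}=\tfrac128^{-r/\eta},\qquad v=\rho^{\gamma_s}=8^{-(1-r)/\eta},\qquad D=\frac{\delta}{s(h)}=\tfrac12(2t)^{1/r}.
$$

If $0\le a_j\le u^j$, then $\sum_j\delta a_j/b(h_j)\le\sum_j2^{-j-1}\le1$. So (5) follows from Assumption 2.1(i), and (4) is Assumption 2.1(ii). With these values, $\theta=1-r-\eta$ and $D^2/v^2=Kt^{2/r}$. Letting $J\to\infty$ in Lemma A.1(a) proves (i).

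For (ii), take $\eta=(1-r)/2$, so that $u$ and $v$ depend only on $r$. Lemma A.1(b), with $J$ large, gives $P_{f_0}(T(f_0)+\delta\in C)\ge1/4$ whenever
$$
0<\delta\le\tfrac12\min\{\Delta(4c_1L)^{r/2},\,b(\bar h)\}.
$$
Integrating over $\delta$ completes the proof. ∎

### A.4 Proof of Theorem 2.3

Let $\epsilon_n\to0$ be a positive upper bound on the coverage error, and take $\eta=(1-r)/2$ in (3). Choose $t_n\to\infty$ so slowly that $2t_n\le b(\bar h)/(2\Delta)$ and $\epsilon_n^{(1-r)/2}\exp(K(2t_n)^{2/r})\to0$. Let $w_n=t_n\Delta$. All limits below are uniform over $\mathcal F_0$. The event $\Omega_n=\{|\hat T-T(f)|<w_n\}$ has probability tending to one.

On $\Omega_n\cap A_n$, the CI covers. Therefore
$$
P_f(T(f)\notin C_n,\,A_n)\to0,\qquad P_f(T(f)\notin C_n,\,A_n^c)\to\alpha. \tag{7}
$$
On $\Omega_n\cap A_n^c$, the CI excludes at least one of the two points $T(f)\pm2w_n$. By (3), applied to $T$ and to $-T$, each point is excluded with probability $\alpha+o(1)$. So $P_f(A_n^c)\le2\alpha+o(1)$. Together with (7) and $\alpha<1/2$, this gives (i).

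For (ii), let $\epsilon_n$ also bound the coverage errors of $[\underline c_n,\infty)$ and $(-\infty,\overline c_n]$ relative to their limiting levels. Apply (3) to each of these CIs at $T(f)+2w_n$ and at $T(f)-2w_n$, and subtract. This shows that, with probability tending to one, neither endpoint lies in $(T(f)-2w_n,T(f)+2w_n)$. On $\Omega_n$, this interval contains $W_n$, which in turn contains $T(f)$. Both claims follow. ∎

## Appendix B Proofs of theorems in Sections 3 and 4

### B.1 Proof of Theorem 3.1

*Lower bound.* Let $\zeta\colon\mathbb R\to[0,1]$ be smooth, equal to one near zero, and supported in $[-1,1]$. Put $g_h(x)=x^\nu\zeta(x/h)/\nu!$, multiplied by $1\{x\ge0\}$ in the RD case. Then $T(g_h)=1$ and $|g_h(x)|\le h^\nu1\{|x|\le h\}$. For a constant $K_1$, we also have $|g_h^{(k)}|\le K_1h^{\nu-k}$ for $k\le p$.

Let $b(h)=Mh^{p-\nu}/(2K_1)$ and $g=\sum_ja_jg_{h_j}$. For $a$ as in Assumption 2.1(i), we have $T(g)=\sum_ja_j$ and
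$$
\|g^{(k)}\|_\infty\le\tfrac12M\bar h^{\,p-k},\qquad k=0,\dots,p. \tag{8}
$$
In particular, $f_0+g\in\mathcal F_p(M)$.

Under (A), take $\bar h=1$, write $\xi_i=y_i-f_0(x_i)$, and let
$$
\Lambda_a=\exp\Big\{\sigma^{-2}\sum_i\big(g(x_i)\xi_i-g(x_i)^2/2\big)\Big\}.
$$
For real $a$, this is the likelihood ratio of $f_0+g$ to $f_0$. For complex $a$, the normal moment generating function gives $E_{f_0}|\Lambda_a|^2=\exp(\sigma^{-2}\sum_i|g(x_i)|^2)$. Since $\sum_ig_h(x_i)^2\le\bar dnh^{2\nu+1}$, Assumption 2.1 holds with $s(h)=\sigma(\bar dn)^{-1/2}h^{-\nu-1/2}$.

Under (B), take $\bar h\le1$ with $M\bar h^p\bar\tau\le2$, and let
$$
\Lambda_a=\prod_i\big(1+g(x_i)\tau(x_i,y_i)\big).
$$
For $a$ as in Assumption 2.1(i), each factor lies in $[0,2]$, by (8). The tilted distribution has the same design density, regression function $f_0+g$, and conditional variance at most $2\cdot\sigma^2/2$. It is therefore in the model. For complex $a$,
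$$
E_{f_0}|\Lambda_a|^2=(1+E|g(x)|^2\tau^2)^n\le\exp(n\bar\tau^2E|g(x)|^2).
$$
Since $Eg_h(x)^2\le2\bar dh^{2\nu+1}$, Assumption 2.1 holds with $s(h)=\bar\tau^{-1}(2\bar dn)^{-1/2}h^{-\nu-1/2}$.

In both cases, replacing $g_h$ by $-g_h$ handles $-T$. We have $\gamma_b=p-\nu$ and $\gamma_s=-\nu-1/2$, which gives the stated $r$ and $\Delta$. Part (i) now follows from Theorem 2.2(ii) and $L\le c_0n$.

*Upper bound.* We use the standard median-of-means device. Let $h=(L/n)^{1/(2p+1)}$ and $N=\lfloor\underline dnh/(4p)\rfloor$. Since $nh/L=(n/L)^{2p/(2p+1)}$, taking $c_0$ small ensures that $h\le1$ and that $N/L$ exceeds any given constant.

Consider the $p$ intervals $[(2k-1)h/(2p),\,kh/p]$, $k=1,\dots,p$. Under (A), each contains at least $N$ design points. Under (B), Chernoff's bound shows that this holds with probability at least $1-pe^{-N/4}\ge1-\epsilon/4$. Condition on such a design.

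Form $N$ disjoint $p$-tuples of observations, each with one point from every interval. For each tuple, interpolate the outcomes by a polynomial of degree $p-1$, and record its $\nu$th derivative at zero. The nodes lie in $(0,h]$ and are at least $h/(2p)$ apart, so the interpolation weights are $O(h^{-\nu})$. We thus obtain $N$ independent estimates of $f^{(\nu)}(0+)$, each with bias $O(h^{p-\nu})$ and variance $O(h^{-2\nu})$.

Average these estimates within $m=\lceil8\log(4/\epsilon)\rceil$ groups of size $\lfloor N/m\rfloor$. By Chebyshev's inequality, with probability at least $3/4$ a given average has error at most a constant times
$$
h^{p-\nu}+h^{-\nu}\sqrt{m/N}\asymp(L/n)^{r/2}.
$$
By Hoeffding's inequality, the median of the averages exceeds this error with probability at most $e^{-m/8}\le\epsilon/4$. In the RD case, repeat the construction on the left of zero and subtract. The total failure probability is at most $\epsilon$, and (1) gives part (ii). ∎

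### B.2 Proof of Theorem 3.2

We verify Assumption 2.1 at $f_0=0$ with $\bar h=1$, using the usual mixture over random signs. Let $k_j=\lfloor1/h_j\rfloor\ge1/(2h_j)$, and put
$$
m_i=\sum_j\frac{a_j1\{i\le k_j\}}{k_j},\qquad\Lambda_a=\prod_i\cosh(n\sqrt{m_i}\,y_i)\,e^{-nm_i/2}.
$$
The product has finitely many factors different from one. It is entire in $a$ because $\cosh$ is even.

For $a\ge0$, $\Lambda_a$ is the likelihood ratio of the mixture in which $f_i=\pm\sqrt{m_i}$ with independent fair signs. Each such $f$ has $T(f)=\sum_ja_j$ and $\sum_ii^{2\beta}f_i^2\le\sum_ja_jh_j^{-2\beta}$. So part (i) of the assumption holds with $b(h)=M^2h^{2\beta}$.

For a standard normal $Z$ and complex $z$, $E|\cosh(zZ)e^{-z^2/2}|^2=\cosh(|z|^2)$. Hence
$$
E_0|\Lambda_a|^2=\prod_i\cosh(n|m_i|)\le\exp\Big(\frac{n^2}{2}\sum_i|m_i|^2\Big)\le\exp\Big\{\Big(n\sum_j|a_j|\sqrt{h_j}\Big)^2\Big\}.
$$
So part (ii) holds with $s(h)=n^{-1}h^{-1/2}$. Thus $r=4\beta/(4\beta+1)$ and $\Delta\asymp n^{-r}$, and Theorem 2.2(ii) gives the lower bound.

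For the upper bound, let $k=\lceil(n^2/L)^{1/(4\beta+1)}\rceil$ and $\hat T=\sum_{i\le k}(y_i^2-1/n)$. The restriction on $L$ implies $k\ge n\ge L$. A $\chi^2$ variable with $k$ degrees of freedom and noncentrality $\lambda$ deviates from its mean by more than $2\sqrt{(k+2\lambda)x}+2x$ with probability at most $2e^{-x}$ (Birgé, 2001, Lemma 8.1). Taking $x=\log(2/\epsilon)$ shows that, with probability at least $1-\epsilon$,
$$
|\hat T-T(f)|\le M^2k^{-2\beta}+\frac{2\sqrt{(k+2nM^2)x}+2x}{n}=O\big((L/n^2)^{2\beta/(4\beta+1)}\big).
$$
Now use (1). ∎

### B.3 Proof of Theorem 4.1

We may assume that $\eta<1-r$. Let $f\in\mathcal F_0$ and $Z=(\hat T-T(f))/\hat s$. For each $z$, the CI $[\hat T-z\hat s,\infty)$ has coverage error at most $\epsilon_n$ at nominal level $\Phi(z)$. It contains $T(f)$ if and only if $Z\le z$, and it contains $T(f)+\Delta$ if and only if $Z-\Delta/\hat s\le z$. For large $n$, inequality (3) with $t=1$ and with $\eta/2$ in place of $\eta$ therefore gives
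$$
P_f(Z-\Delta/\hat s\le z<Z)\le2e^K\epsilon_n^{1-r-\eta/2}.
$$
Integrating over $z\in[-k-1,k]$ yields
$$
E_f\big[\min\{\Delta/\hat s,1\}\,1\{|Z|\le k\}\big]\le2(2k+1)e^K\epsilon_n^{1-r-\eta/2}.
$$
By Markov's inequality,
$$
P_f(\Delta/\hat s>\epsilon_n^{1-r-\eta})\le2(2k+1)e^K\epsilon_n^{\eta/2}+2\Phi(-k)+2\epsilon_n.
$$
Let $n\to\infty$ and then $k\to\infty$. ∎

### B.4 Proof of Theorem 4.2

Write $\mathcal F=\mathcal F_p(M)$, and let $\Delta=\Delta_n$ be as in Appendix B.1. For positive integers $k$ and $m$, let
$$
U_{k,m}=\bigcup_{n\ge m}\big\{f\in\mathcal F\colon P_f(|C_n|\ge k\Delta_n)>1-2\alpha-1/k\big\}.
$$
This set is open, because $f\mapsto P_f$ is continuous in total variation for each $n$. The conclusion holds on $\bigcap_{k,m}U_{k,m}$, so it suffices to show that $U_{k,m}$ meets every nonempty open set $O\subseteq\mathcal F$. Take $\eta=(1-r)/2$ in (3), and fix $\epsilon>0$ with
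$$
2\epsilon^{(1-r)/2}\exp(K(k+1)^{2/r})<1/k.
$$

Let $\Theta$ be the countable set of real atoms of the endpoints of $C_n$, over all $n$. It does not depend on $f$, since for each $n$ the $P_f$ are mutually absolutely continuous. Each level set of $T$ is closed and has empty interior, so $\mathcal F'=\{f\colon T(f)\notin\Theta\}$ is a dense $G_\delta$ in $\mathcal F$. On $\mathcal F'$, the functions $f\mapsto P_f(T(f)\in C_n)$ are continuous and converge pointwise to $1-\alpha$. Baire's theorem, applied to $O\cap\mathcal F'$, gives an integer $n_0$ and a nonempty open set $O'\subseteq O$ such that
$$
|P_f(T(f)\in C_n)-(1-\alpha)|\le\epsilon\qquad\text{for all }f\in O'\cap\mathcal F',\ n\ge n_0. \tag{9}
$$

Functions whose $p$th derivative vanishes near zero are dense in $\mathcal F$. Choose such a function $f_0\in O'$. By (8), for small enough $\bar h$ all the perturbations $f_0\pm g$ of Appendix B.1 lie in $O'$.

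Take $n\ge\max\{m,n_0\}$ with $k+1\le b(\bar h)/(2\Delta_n)$. Choose $t\in[k,k+1]$ such that neither of the values $T(f_0)\pm t\Delta_n$ is in $\Theta$. The proof of (3) uses coverage only at perturbations having these parameter values, and (9) applies to all of them. Hence, under $P_{f_0}$, the CI contains both values with probability greater than $1-2\alpha-1/k$. It follows that $f_0\in U_{k,m}\cap O$. ∎
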